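# Sharp Worst-Case Trade-offs Between Estimating a Discrete Distribution and Its Plug-in Entropy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A distribution $P$ on $K$ symbols is often estimated from $n$ samples by adding a pseudo-count to every count, and the entropy of the result is used to estimate $H(P)$. Schober gave worst-case guarantees for both uses in 2013. We ask how far a single estimator of any kind can improve on both at once. Let $n/K\to\infty$, and require a worst-case mean absolute plug-in error of at most $(\epsilon+o(1))K/(2n)$, where $0\le\epsilon\le1$. If $n=o(K^2/\log^2K)$, the least possible worst-case excess of the mean squared error over that of the best pseudo-count is $(\rho(\epsilon)+o(1))/n$, for an explicit algebraic function $\rho$. In particular, improving on the order $K/n$ costs $\rho(0)=(5\sqrt5-11)/2$. If $n\le K^\beta$ with $\beta<2$, the corresponding excess in Kullback–Leibler loss is $(1-\epsilon+o(1))K/(2n\log(K^2/n))$. When $n$ is linear in $K$, we construct an estimator whose plug-in entropy is consistent and whose mean squared error is at most $(1+\delta)/n$, for any fixed $\delta>0$. We also show that consistency then forces excesses of order at least $1/n$ and $1/\log K$ in the two losses.**

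## I. Introduction

Consider an unknown distribution $P$ with probability mass function $p$ on a set $\mathcal X$ of $K\ge2$ symbols. Its entropy, in nats, is
$$H(P)=-\sum_x p(x)\log p(x).$$
Write $N_x$ for the number of occurrences of $x$ in an i.i.d. sample $X_1,\dots,X_n$, and $U$ for the uniform distribution. Under the prior $Dir(a,\dots,a)$, the posterior mean $\hat P_a$ is given by
$$\hat p_a(x)=\frac{N_x+a}{n+aK}. \tag{1}$$
We include the empirical distribution $\hat P_0$ and $\hat P_\infty=U$ in this family.

Schober [1] proved that $\hat P_a$ is uniformly consistent in $L_1$, and $H(\hat P_a)$ uniformly consistent for $H(P)$, if $a$ is constant and $n\ge K^{3/2+\delta}$. For $a=1/K$ and $a=\sqrt n/K$ he showed that $n\ge K^{1+\delta}$ suffices, and he asked about linear scaling. Each task is now well understood separately.

For the entropy, every estimator (1) needs $n/K\to\infty$, and none improves on the order $K/n$ of the error of $H(\hat P_0)$ [2]. The optimal sample size is of order $K/\log K$ [3], [4], [5]. It is attained by plugging in the unlabelled profile maximum likelihood estimate [6].

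For the distribution, $n/K\to\infty$ is necessary and sufficient in $L_1$ [7]. A finer aim is to do as well as if the right prior were known. Under squared error this leads to a data-driven choice of $a$ [8], which has also been proposed for plug-in entropy estimation [9]. Under Kullback–Leibler (KL) loss it leads to the competitive estimators of [10], [11].

In this paper we return to the setting of [1], where one estimate serves both purposes. We show that the two improvements conflict, and we find the exact asymptotic trade-off. Table I shows its endpoints.

| Plug-in entropy error | Least excess squared error | Least excess KL loss |
|---|---|---|
| $(1+o(1))K/(2n)$ | $o(1/n)$ | $o(K/(n\log K))$ |
| $o(K/n)$ | $\sim(5\sqrt5-11)/(2n)$ | $\sim K/(2n\log(K^2/n))$ |

TABLE I. Endpoints of the trade-offs for $n/K\to\infty$ and $n\le K^\beta$, $\beta<2$.

The closest earlier idea is the constrained Bayes estimator of Louis [12] and Ghosh [13], which stretches posterior means until their variance matches that of the parameters; see also [14]. The expression maximized in Lemma 2 below is the cost of such a stretch under one Gaussian prior. Our bounds concern the worst case over the whole simplex, where entropy is not a quadratic function. Hao and Orlitsky [15] compared the plug-in entropy of a particular competitive estimator with that of the oracle defined below. We know of no earlier trade-off between these two tasks that holds for all estimators.

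Section II states the results, and Section III proves them.

## II. Main Results

An estimator $\hat P$ is any possibly randomized map from samples to distributions on $\mathcal X$. We write $\|\cdot\|$ for the Euclidean norm and $D$ for the KL divergence. The *plug-in error* and the *squared-error regret* are
$$\mathcal E=\sup_P\mathbb E|H(\hat P)-H(P)|,$$
$$\mathcal R_2=\sup_P\Big(\mathbb E\|\hat P-P\|^2-\min_{0\le a\le\infty}\mathbb E\|\hat P_a-P\|^2\Big).$$

For KL loss we use the stronger benchmark of [10]. Call a distribution *natural* if it gives equal probability to symbols with equal counts. The natural distribution minimizing $D(P\|\cdot)$ is the oracle $P^*$, where $p^*(x)$ is the average of $p(y)$ over $\{y:N_y=N_x\}$. Put
$$\mathcal R_{\rm KL}=\sup_P\big(\mathbb E D(P\|\hat P)-\mathbb E D(P\|P^*)\big).$$
Every $\hat P_a$ is natural. Our lower bounds remain true if $P^*$ is replaced by the best $\hat P_a$, so the results hold for either benchmark.

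All limits are taken as $K\to\infty$ with $n=n(K)$. We abbreviate
$$\gamma=\frac K{2n},\qquad \eta=\frac K{n\log K}+\frac{\log K}{\sqrt n},\qquad \Lambda=\log\frac{K^2}n .$$
By [4, Theorem 1], there are absolute constants $c_0,C_0$ such that, for $n\ge c_0K/\log K$, some real-valued estimator $\tilde H$ satisfies
$$\sup_P\mathbb E(\tilde H-H(P))^2\le C_0\eta^2, \tag{2}$$
and this order is optimal. Our first result attains this rate with a plug-in estimator, at almost no cost relative to $\hat P_0$.

**Proposition 1.** *Let $n\ge c_0K/\log K$ and $\delta>0$. There is an estimator such that*
$$\mathcal E\le C_\delta\,\eta\qquad\text{and}\qquad \mathbb E\|\hat P-P\|^2\le\frac{1-\|P\|^2+\delta}{n}\quad\text{for all }P,$$
*where $C_\delta$ depends only on $\delta$.*

Its expected $L_1$ error is therefore at most $\sqrt{(1+\delta)K/n}$, and its plug-in entropy is consistent for linear $n$. Relative to the best pseudo-count, however, a cost is unavoidable. For $0\le\epsilon\le1$ define
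$$\rho(\epsilon)=\frac{s^3}{1-s},\qquad s=\frac{3-\sqrt{5+4\epsilon}}2. \tag{3}$$

**Theorem 1.** *Let $n/K\to\infty$ and $n=o(K^2/\log^2K)$, and fix $\epsilon\in[0,1]$.*

1) *Every estimator with $\mathcal E\le(\epsilon+o(1))\gamma$ has $n\mathcal R_2\ge\rho(\epsilon)-o(1)$.*
2) *For every $\delta>0$ there is an estimator with $\mathcal E\le\epsilon\gamma+C_\delta\eta$ and $n\mathcal R_2\le\rho(\epsilon)+\delta+o(1)$.*

Here $\eta=o(\gamma)$, so letting $\delta\to0$ slowly shows that the bound in part 1 is attained. We have $\rho(1)=0$ and $\rho(0)=\varphi^{-5}\approx0.0902$, where $\varphi$ is the golden ratio. For $\epsilon=0$ the hardest prior is Dirichlet with $a=\varphi n/K$. Under it, a plug-in error of $o(K/n)$ forces a mean squared error about 24% above the Bayes risk.

Under KL loss the trade-off is linear, and the cost is smaller than $\gamma$ by a logarithmic factor.

**Theorem 2.** *Let $n/K\to\infty$ and $n\le K^\beta$ for a fixed $\beta<2$, and fix $\epsilon\in[0,1]$.*

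1) *Every estimator with $\mathcal E\le(\epsilon+o(1))\gamma$ has $\mathcal R_{\rm KL}\ge(1-\epsilon-o(1))\gamma/\Lambda$.*
2) *There is an estimator with $\mathcal E\le(\epsilon+o(1))\gamma$ and $\mathcal R_{\rm KL}\le(1-\epsilon+o(1))\gamma/\Lambda$.*

The conflict persists under linear scaling. There we do not determine the best constants.

**Proposition 2.** *Let $n/K\to c\in(0,\infty)$. For every estimator, with $y=(n+K)\mathcal R_2$,*
$$\min\big\{\mathcal E+y+\sqrt y,\ \ \mathcal E+\mathcal R_{\rm KL}\log K\big\}\ \ge\ \frac5{12(1+c)}-o(1).$$

**Corollary 1.** *If $n/K\to c\in(0,\infty)$ and $\mathcal E\to0$, then $\mathcal R_2=\Omega(1/n)$ and $\mathcal R_{\rm KL}=\Omega(1/\log K)$.*

For comparison, Orlitsky and Suresh [10] give a natural estimator $Q^{\rm OS}$ with
$$\mathcal R_{\rm KL}\le n^{-1/2}(\log n)^{O(1)} \tag{4}$$
for every $K$. Thus, for linear $n$, requiring a consistent plug-in entropy raises the regret from a negative power of $n$ to at least order $1/\log n$.

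## III. Proofs

Subsections A to C give the constructions, and Subsection D gives the lower bounds. With $\psi(t)=(1+t)\log(1+t)-t$, every distribution $Q$ satisfies
$$H(Q)=\log K-\frac1K\sum_x\psi(Kq(x)-1). \tag{5}$$
We write $h^2(P,Q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$ and recall that $h^2(P,Q)\le D(P\|Q)$. We also use
$$u\log u-u+1\le(1+\log^+u)(u-1-\log u), \tag{6}$$
$$u\log u-u+1\le(2+\log^+u)(\sqrt u-1)^2. \tag{7}$$
Both follow from Cauchy's mean value theorem between $1$ and $u$, because $z\log z/(z-1)\le1+\log^+z$.

### A. Proof of Proposition 1

The following step raises an entropy that is too small. Given an estimate $Q$, let $Q^+$ minimize $n\|Q'-Q\|^2+f(Q')$ over all distributions $Q'$, where
$$f(Q')=\frac{\delta}{C_0\eta^2}\big(\tilde H-H(Q')\big)_+^2 .$$

**Lemma 1.** *Suppose that $H(Q)\le\max\{\tilde H+\epsilon\gamma,\,H(\hat P_0)\}$ always, and that $n\mathbb E\|Q-P\|^2\le B$. Then*
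$$n\mathbb E\|Q^+-P\|^2\le n\mathbb E\|Q-P\|^2+\delta,\qquad \mathbb E|H(Q^+)-H(P)|\le\epsilon\gamma+C_{\delta,B}\,\eta .$$

*Proof:* Since $H$ is concave, $f$ is convex. Strong convexity of the objective gives
$$n\|Q^+-P\|^2+f(Q^+)\le n\|Q-P\|^2+f(P).$$
By (2), $\mathbb Ef(P)\le\delta$. This proves the first claim and shows that $\mathbb Ef(Q^+)\le B+\delta$. Using (2) again,
$$\mathbb E(H(P)-H(Q^+))_+\le\sqrt{C_0}\,\eta\,\big(1+\sqrt{1+B/\delta}\big).$$

In the other direction, $H(Q^+)\le\max\{\tilde H,H(Q)\}$. Otherwise a small step from $Q^+$ towards $Q$ would keep $f=0$ and lower the objective. Hence
$$(H(Q^+)-H(P))_+\le\epsilon\gamma+|\tilde H-H(P)|+(H(\hat P_0)-H(P))_+ .$$
Finally, $H(\hat P_0)\le-\frac1n\sum_i\log p(X_i)$. The right side has mean $H(P)$ and variance at most $\frac1n\sum_xp(x)\log^2p(x)=O(\log^2K/n)$. ∎

Proposition 1 follows by taking $Q=\hat P_0$ and $\epsilon=0$, since $n\mathbb E\|\hat P_0-P\|^2=1-\|P\|^2$.

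### B. Worst-Case Upper Bound for Squared Error

We begin with two elementary lemmas.

**Lemma 2.** *For $0\le\epsilon\le1$,*
$$\sup_{v\ge0}\Big(\sqrt{(v-\epsilon)_+}-\frac v{\sqrt{1+v}}\Big)_+^2=\rho(\epsilon).$$
*If $\epsilon<1$, the maximizer is $v=1/s-2\ge(\sqrt5-1)/2$, and it satisfies*
$$\epsilon+(1+v)^2\rho(\epsilon)=\frac v{2+v}. \tag{8}$$

*Proof:* For $\epsilon=1$, use $(v-1)(v+1)\le v^2$. Let $\epsilon<1$. For $v>\epsilon$, the derivative of the difference in parentheses has the sign of
$$(1+v)^3-(v-\epsilon)(2+v)^2=(2+v)^2(\epsilon-1+3z-z^2),\qquad z=\frac1{2+v}.$$
As $v$ increases, this changes sign once, from positive to negative, at $z=s$. At that point $v-\epsilon=(1+v)^3/(2+v)^2$, and the squared difference equals $1/((1+v)(2+v)^2)=s^3/(1-s)$. These two identities give (8). ∎

**Lemma 3.** *Let $\chi(t)=t^2/2-\psi(t)$. For every $\zeta>0$ there are $\theta,C>0$ such that, for all $t,t'\ge-1$,*
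$$|\chi(t)-\chi(t')|\le\zeta(t^2+t'^2)+C(t-t')^2\,\mathbf 1\{|t-t'|>\theta\}.$$

*Proof:* The function $\kappa(t)=\chi(t)/t^2$, with $\kappa(0)=0$, is continuous on $[-1,\infty)$ and has a finite limit at infinity. It is therefore uniformly continuous. Also $|\kappa(t)|=O(|t|)$. The identity
$$\chi(t)-\chi(t')=(\kappa(t)-\kappa(t'))t^2+\kappa(t')(t^2-t'^2)$$
settles the case $|t-t'|\le\theta$ for small $\theta$.

For the other case, note that $|\chi|\le1/2$ on $[-1,0]$ and $0\le\chi'(u)\le u$ for $u\ge0$. Thus $|\chi(t)-\chi(t')|\le1+|t-t'|\max(|t|,|t'|)$, and $C=\theta^{-2}+1/(4\zeta)$ suffices. ∎

*1) The estimator:* Fix $V=1/\delta$ and put $W=\hat P_0-U$. If $n\|W\|^2>V$, set $Q=\hat P_0$. Otherwise let
$$S=\{x:|W_x|\le\gamma^{1/4}/K\},$$
and let $F$ be the orthogonal projection of $W$ onto the vectors that vanish off $S$ and sum to zero. Define
$$Q_b=\hat P_0-(1-b)F,\qquad w=(n\|F\|^2-1)_+ .$$
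For $0\le b\le1$, $Q_b$ is a distribution, since it shrinks the entries in $S$ towards their average. Let $\hat b$ be the smallest $b\in[w/(1+w),1]$ with $H(Q_b)\le\tilde H+\epsilon\gamma$, or $1$ if there is none. Set $Q=Q_{\hat b}$. In both cases the output is $\hat P=Q^+$.

We always have $n\|Q-\hat P_0\|^2\le V$, so Lemma 1 applies with $B=2+2V$. After renaming $\delta$, part 2 of Theorem 1 follows if the regret of $Q$ is at most $(\rho(\epsilon)+\delta+o(1))/n$.

*2) The benchmark:* Put $T=P-U$, $Z=\hat P_0-P$, $v=n\|T\|^2$ and $\sigma^2=1-\|P\|^2$. With $b=n/(n+aK)$ we have $\hat P_a-P=bZ-(1-b)T$. As in the computation behind [1, Lemma 2],
$$\min_a\,n\mathbb E\|\hat P_a-P\|^2=\min_{0\le b\le1}\big(b^2\sigma^2+(1-b)^2v\big)=\frac{v\sigma^2}{v+\sigma^2}. \tag{9}$$
Take any sequence of distributions $P$. Passing to subsequences, we may assume that $v\to\infty$ or that $v$ is bounded.

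If $v\to\infty$, then $\Pr[n\|W\|^2\le V]\to0$, because $W=T+Z$ and $n\mathbb E\|Z\|^2\le1$. Hence $n\mathbb E\|Q-\hat P_0\|^2\to0$. Both $n\mathbb E\|Q-P\|^2$ and (9) then equal $\sigma^2+o(1)$, as required.

From now on $v$ is bounded. Then $\max_xp(x)\to0$, and (9) equals $v/(1+v)+o(1)$.

*3) The noise:* We claim that, in probability,
$$n\|Z\|^2\to1,\qquad n\langle T,Z\rangle\to0, \tag{10}$$
$$n\sum_xZ_x^2\,\mathbf 1\{|Z_x|>\theta/K\}\to0,\qquad n\|Z\mathbf 1_I\|^2\to0. \tag{11}$$
Here $\theta>0$ is fixed, and $I$ is any random set whose size has a deterministic bound $o(K)$.

Write $n\|Z\|^2=\frac1n\sum_{i,j}\langle e_{X_i}-P,e_{X_j}-P\rangle$, where $e_x$ is the unit vector at $x$. The diagonal terms are uniformly $1+o(1)$. The terms with $i<j$ are centred and uncorrelated, with variance at most $\|P\|^2\to0$. So the first limit holds in mean square. The variable $n\langle T,Z\rangle$ is centred with variance at most $v\max_xp(x)\to0$. This proves (10).

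A symbol with $p(x)>2/K$ satisfies $p(x)\le2KT_x^2$. Such symbols therefore contribute at most $2Kv/n\to0$ to $n\mathbb E\|Z\|^2$. Let $Y$ be the sum of $Z_x^4$ over the other symbols. The fourth central moment of $N_x$ is at most $3(np(x))^2+np(x)$, so $\mathbb EY=O(1/(n^2K))$. These symbols contribute at most $nK^2Y/\theta^2$ and $n\sqrt{|I|Y}$ to the two expressions in (11). Both bounds tend to zero in mean.

*4) The loss:* On the event $n\|W\|^2>V$, (10) gives $1+v\ge V-o_P(1)$. Thus on this event
$$n\|Q-P\|^2=1+o_P(1)\le\frac v{1+v}+\delta+o_P(1). \tag{12}$$

On the complementary event, $|S^c|\le2VK\sqrt\gamma=o(K)$. Since $W$ sums to zero,
$$n\|F-W\mathbf 1_S\|^2=\frac n{|S|}\Big(\sum_{x\notin S}W_x\Big)^2\le\frac{V|S^c|}{|S|}\to0 .$$
Now (10), and (11) with $I=S^c$, give $n\|F\|^2=1+n\|T\mathbf 1_S\|^2+o_P(1)$. Hence $w=n\|T\mathbf 1_S\|^2+o_P(1)\le v+o_P(1)$. In the same way, uniformly in $b\in[0,1]$,
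$$n\|Q_b-P\|^2=b^2+(1-b)^2w+o_P(1)=\frac w{1+w}+(1+w)\Big(b-\frac w{1+w}\Big)^2+o_P(1). \tag{13}$$
Because $F$ is an orthogonal projection of $W$,
$$n\|Q_b-U\|^2=n\|W\|^2-(1-b^2)\,n\|F\|^2=v-w+b^2(1+w)+o_P(1).$$

Every entry of $F$ is at most $2\gamma^{1/4}/K=o(1/K)$ in absolute value. For large $K$, the inequality $|q_b(x)-p(x)|>\theta/K$ therefore implies $|Z_x|>\theta/(2K)$ and $|q_b(x)-p(x)|\le2|Z_x|$. Lemma 3 with arbitrarily small $\zeta$, together with (11), gives
$$\frac1K\sum_x\big|\chi(Kq_b(x)-1)-\chi(Kp(x)-1)\big|=o_P(\gamma).$$
So only the quadratic part of (5) matters, and uniformly in $b$,
$$H(Q_b)-H(P)=\gamma\big(w-b^2(1+w)+o_P(1)\big). \tag{14}$$

Fix $\zeta\in(0,1)$ and let
$$b'=\max\Big\{\frac w{1+w},\ \sqrt{\frac{(w-\epsilon+\zeta)_+}{1+w}}\Big\}\le1 .$$
Then $w-b'^2(1+w)\le\epsilon-\zeta$. By (2), $\tilde H=H(P)+o_P(\gamma)$. Hence (14) shows that $w/(1+w)\le\hat b\le b'$ outside an event of vanishing probability. By (13) and Lemma 2,
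$$n\|Q-P\|^2\le\frac v{1+v}+\big(\sqrt{\rho(\epsilon)}+\sqrt\zeta\big)^2+o_P(1). \tag{15}$$
The loss is at most $2n\|Z\|^2+2V$, which is uniformly integrable. We may therefore combine (12) and (15) and take expectations. Letting $\zeta\to0$ proves part 2 of Theorem 1. ∎

### C. Worst-Case Upper Bound for KL Loss

Under the assumptions of Theorem 2, the quantities $\Lambda$, $\log K$ and $\log n$ have the same order. Also $\eta=O(\gamma/\Lambda)$, and both $n^{-1/2}$ and $1/K$ are smaller than $\gamma$ by a positive power of $K$.

For natural $Q$, summing over classes of equal counts gives
$$D(P\|Q)=D(P\|P^*)+D(P^*\|Q),\qquad g:=H(P^*)-H(P)=D(P\|P^*). \tag{16}$$

**Lemma 4.** *Uniformly in $P$, we have $\mathbb Eg\le(1+o(1))\gamma$ and $\mathbb Eg^2=O(\gamma^2)$. If a sequence of distributions satisfies $|\{x:np(x)>\alpha\}|=o(K)$ for every fixed $\alpha>0$, then $\mathbb Eg=o(\gamma)$.*

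*Proof:* Let $B(p,q)=p\log(p/q)-p+q\ge0$. A sum $\sum_iB(p_i,q)$ is minimized when $q$ is the average of the $p_i$. Hence $g\le\sum_xB(p(x),q(N_x))$ for every positive function $q$.

Braess and Sauer [16] give a rule $q:\{0,\dots,n\}\to(0,1)$ such that, for $N\sim{\rm Bin}(n,p)$, the expected binary KL loss satisfies
$$\mathbb E\big[B(p,q(N))+B(1-p,1-q(N))\big]\le\frac{1+o(1)}{2n}$$
uniformly in $p\in[0,1]$. This proves the first claim.

Next take $q(j)=(j+\alpha)/n$ with $0<\alpha\le1$, and put $\lambda=np$. Then
$$nB(p,q(N))=B(\lambda,N+\alpha)\le\frac{(N+\alpha-\lambda)^2}{N+\alpha}.$$
The right side has second moment $O_\alpha(1)$. This follows from Cauchy–Schwarz and the standard binomial bounds $\mathbb E(N+\alpha-\lambda)^8=O((1+\lambda)^4)$ and $\mathbb E(N+\alpha)^{-4}=O_\alpha((1+\lambda)^{-4})$. Minkowski's inequality with $\alpha=1$ gives the second claim.

If $\lambda\le\alpha$, then $B(\lambda,N+\alpha)\le N+\alpha$, which has mean at most $2\alpha$. Thus $n\mathbb Eg\le2\alpha K+O_\alpha(|\{x:np(x)>\alpha\}|)$, which gives the third claim. ∎

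*1) A preliminary estimate:* Among natural distributions with all entries at least $n^{-3}$, let $Q$ minimize
$$J(Q)=\Lambda^3h^2(Q,Q^{\rm OS})+(H(Q)-\tilde H)_++\sqrt\Lambda\,(\tilde H-H(Q))_+ .$$
One candidate is $P'=(1-n^{-2})P^*+n^{-2}U$. It satisfies $h^2(P',P^*)\le2n^{-2}$ and
$$H(P)\le H(P')\le H(P)+g+O(n^{-2}\log n).$$
By (4) and (16), $\mathbb Eh^2(P^*,Q^{\rm OS})\le n^{-1/2}(\log n)^{O(1)}$. Together with (2), this yields
$$J(Q)\le J(P')\le g+\xi,\qquad\text{where }\xi\ge0,\quad\mathbb E\xi=o(\gamma).$$
Put $G=(H(Q)-\tilde H)_+$. By Lemma 4,
$$G\le g+\xi,\qquad\mathbb E(\tilde H-H(Q))_+=o(\gamma),\qquad\mathbb Eh^2(P^*,Q)=O(\gamma/\Lambda^3). \tag{17}$$
Since $p^*(x)/q(x)\le n^3$, inequality (7) gives
$$\mathbb ED(P^*\|Q)=O(\gamma/\Lambda^2). \tag{18}$$

*2) Lowering the entropy:* Let $L=\{x:q(x)\le\Lambda/K\}$. Then $|L^c|\le K/\Lambda$. Since $L$ is a union of count classes, $P(L)=P^*(L)$.

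Form $Q_\theta$ by multiplying the entries in $L$ by $1-\theta$ and adding the freed mass $t=\theta Q(L)$ to one fixed symbol. The function $-z\log z$ is subadditive, and its derivative is at least $\log(K/(e\Lambda))$ on $(0,\Lambda/K]$. Therefore
$$H(Q)-H(Q_\theta)\ge t\log\frac{tK}{e\Lambda}\ge-\frac\Lambda K. \tag{19}$$
For $t\ge\gamma/\Lambda^2$, the middle expression is at least $t\Lambda'$, where $\Lambda'=\Lambda-\log(2e\Lambda^3)\sim\Lambda$.

Let $\theta$ be the first point of $[0,\Lambda^{-1/2}]$ at which $H(Q)-H(Q_\theta)=(1-\epsilon)G$. On the event $\mathcal F$ that no such point exists, take $\theta=\Lambda^{-1/2}$. The output is $\hat P=Q_\theta$. In both cases the entropy falls by at most $(1-\epsilon)G$, so
$$t\le\gamma/\Lambda^2+(1-\epsilon)G/\Lambda'. \tag{20}$$

*3) The regret:* We have $D(P\|\hat P)\le D(P\|Q)+P^*(L)\,\theta/(1-\theta)$. The triangle inequality $\sqrt{P^*(L)}\le\sqrt{Q(L)}+h(P^*,Q)$ gives
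$$\theta P^*(L)\le(1+1/\Lambda)\,t+(1+\Lambda)\,h^2(P^*,Q).$$
By (16)–(18), (20) and Lemma 4, it follows that $\mathcal R_{\rm KL}\le(1-\epsilon+o(1))\gamma/\Lambda$.

*4) The plug-in error:* By construction and (19),
$$|H(\hat P)-\tilde H|\le\epsilon G+(\tilde H-H(Q))_++G\,\mathbf 1_{\mathcal F}+\Lambda/K .$$
In view of (2), (17) and Lemma 4, it remains to prove $\mathbb E[G\mathbf 1_{\mathcal F}]=o(\gamma)$ along any sequence of distributions.

This is immediate if the last condition of Lemma 4 holds. Otherwise, pass to a subsequence on which at least $\alpha K$ symbols have $np(x)>\alpha$, for a fixed $\alpha>0$. For large $K$,
$$P^*(L)=P(L)\ge(\alpha K-K/\Lambda)\,\alpha/n\ge\alpha^2\gamma .$$
By (17), $Q(L)\ge\alpha^2\gamma/2$ with probability tending to one. When this holds and $\mathcal F$ occurs, (20) forces $G=\Omega(\gamma\sqrt\Lambda)$. Markov's inequality then gives $\Pr[\mathcal F]\to0$. Hence
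$$\mathbb E[G\mathbf 1_{\mathcal F}]\le\sqrt{\mathbb Eg^2\,\Pr[\mathcal F]}+\mathbb E\xi=o(\gamma).$$
This proves part 2 of Theorem 2. ∎

### D. Lower Bounds

Draw $P$ from $Dir(a,\dots,a)$ with $a\ge1$, and write $M=\hat P_a$ for the posterior mean. Expectations now include this prior. Averaging the regrets over it and conditioning on the sample gives, for every estimator,
$$\mathbb E\|\hat P-M\|^2\le\mathcal R_2,\qquad\mathbb ED(M\|\hat P)\le\mathcal R_{\rm KL}. \tag{21}$$

Put $\tau_x=Kp(x)-1$ and $\mu_x=Km(x)-1$, so that $\mu_x$ is the posterior mean of $\tau_x$. The Beta law of $p(x)$ has kurtosis at most $3+6/a$. With Jensen's inequality this gives
$$\mathbb E\tau_x^2=\frac{K-1}{aK+1},\qquad\mathbb E\mu_x^4\le\mathbb E\tau_x^4\le\frac9{a^2}. \tag{22}$$
By (1), we also have
$$\mathbb E\mu_x^2=\mathbb E[\mu_x\tau_x]=\frac n{n+aK}\,\mathbb E\tau_x^2\le\frac1a. \tag{23}$$

*1) Part 1 of Theorem 1:* We cannot simply replace $\psi(t)$ by $t^2/2$. Setting an entry of $\hat P$ to zero lowers the entropy twice as much as that approximation predicts, because $\psi(-1)=1$. The condition $A>2$ in the next lemma accounts for this.

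**Lemma 5.** *For $A>2$ and $0<\theta<1$ there is a constant $C$ such that, for all $t\ge-1$ and all real $\mu$,*
$$\psi(t)\le\frac1{2(1-\theta)}\Big(A(t-\mu)^2+\frac A{A-1}\mu^2\Big)+C\mu^4 .$$

*Proof:* If $t\ge-\theta$, then $\psi(t)\le t^2/(2(1-\theta))$, since $\psi''(u)=1/(1+u)$. By Cauchy–Schwarz, $t^2$ is at most the expression in large parentheses.

If $t<-\theta$, use $\psi(t)\le t^2\le1$ and put $\theta'=\theta(1-\sqrt{2/A})$. For $|\mu|\le\theta'$ we have $t^2\le A(t-\mu)^2/2$. For $|\mu|>\theta'$ we have $1\le(\mu/\theta')^4$. ∎

For $\epsilon=1$ the claim follows from (21). For $\epsilon<1$, let $v$ be the maximizer in Lemma 2, and take
$$a=\frac n{vK},\qquad A=(1+v)^2>2 .$$
By (5), (22) and the inequality $\psi(t)\ge t^2/2-t^3/6$,
$$\mathbb E[\log K-H(P)]\ge\gamma(v-o(1)).$$
Apply Lemma 5 with $t=K\hat p(x)-1$ and $\mu=\mu_x$, and average over $x$. By (5) and (21)–(23),
$$\mathbb E[\log K-H(\hat P)]\le\frac\gamma{1-\theta}\Big((1+v)^2\,n\mathcal R_2+\frac{v(1+v)}{2+v}\Big)+o(\gamma).$$
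The two left sides differ by at most $\mathcal E$. Letting $K\to\infty$ and then $\theta\to0$ yields
$$\epsilon+(1+v)^2\liminf n\mathcal R_2\ge v-\frac{v(1+v)}{2+v}=\frac v{2+v}.$$
By (8), $\liminf n\mathcal R_2\ge\rho(\epsilon)$. ∎

*2) Part 1 of Theorem 2:* Let $\Psi$ be the digamma function and put $k(z)=z(\Psi(z+1)-\log z)$. The standard bounds on $\Psi$ give $\frac12-\frac1{12z}\le k(z)\le\frac12$. The formula of Wolpert and Wolf [17] for the posterior mean of the entropy reads
$$H(M)-\mathbb E[H(P)\mid X_1,\dots,X_n]=\frac{\sum_xk(N_x+a)-k(n+aK)}{n+aK}.$$
For every sample, the right side is at least
$$\Gamma:=\frac{K(1-1/(6a))-1}{2(n+aK)}\le\gamma .$$
Put $\Delta=H(M)-H(\hat P)$ and $\ell_x=\log(Km(x))$. The conditional Jensen inequality and direct expansion give, respectively,
$$\mathcal E\ge\mathbb E(\Gamma-\Delta)_+,\qquad\Delta=D(\hat P\|M)+\sum_x(\hat p(x)-m(x))\,\ell_x . \tag{24}$$
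Since $z\log^2z\le(z-1)^2$, (23) implies
$$\mathbb E\sum_xm(x)\ell_x^2\le1/a. \tag{25}$$

Suppose that $a\ge1$ is of the same order as $n/K$, and that $n\le K^\beta$. Then $Km(x)$ is bounded below by a positive constant. Also $\mathbb E(Kp(x))^j\le j!$ for all $j$, so $\mathbb Ee^{Km(x)/2}\le2$ by Jensen's inequality. Hence $\max_xKm(x)\le4\log K$ with probability at least $1-2/K$. Together with (25), this shows that
$$\max_x|\ell_x|\le\sqrt\Lambda,\qquad\sum_xm(x)\ell_x^2\le\gamma\sqrt\Lambda \tag{26}$$
hold with probability tending to one.

Assume (26), and put $u_x=\hat p(x)/m(x)$ and
$$d=D(M\|\hat P)=\sum_xm(x)(u_x-1-\log u_x).$$
First let $d\le\gamma$. All summands are nonnegative, and $u-1-\log u\ge u/2-1$. Therefore $\max_xu_x=O(K^2/n)$, and (6) gives
$$D(\hat P\|M)\le(\Lambda+O(1))\,d .$$
Next write $\hat p-m=2\sqrt m(\sqrt{\hat p}-\sqrt m)+(\sqrt{\hat p}-\sqrt m)^2$. Cauchy–Schwarz, (26) and $h^2(M,\hat P)\le d$ give
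$$\sum_x(\hat p(x)-m(x))\ell_x\le2\sqrt{d\gamma\sqrt\Lambda}+d\sqrt\Lambda\le2\Lambda^{3/4}d+\gamma\Lambda^{-1/4}.$$
Thus $\Delta\le(1+o(1))\Lambda d+o(\gamma)$, with deterministic error terms, and so
$$(\Gamma-\Delta)_++(1+o(1))\Lambda d\ge\Gamma-o(\gamma).$$
If $d>\gamma$, this last inequality holds trivially. Taking expectations over the event (26), and using (21) and (24), we obtain
$$\mathcal E+\Lambda\mathcal R_{\rm KL}\ge\Gamma-o(\gamma). \tag{27}$$
Now take $a=n/(vK)$ for a fixed $v>0$. Then $\Gamma/\gamma\to v/(1+v)$. Since $v$ can be arbitrarily large, the claim follows. ∎

*3) Proposition 2:* Take the Laplace prior $a=1$. Then $\Gamma\to5/(12(1+c))$ and $\Lambda\sim\log K$. The derivation of (27) applies and gives the bound involving $\mathcal R_{\rm KL}$.

For the other bound, $m(x)\ge1/(n+K)$ implies $D(\hat P\|M)\le(n+K)\|\hat P-M\|^2$. By (25), it also implies $\mathbb E\|\ell\|^2\le n+K$. Then (21), (24) and Cauchy–Schwarz give $\mathbb E\Delta\le y+\sqrt y$, and hence $\mathcal E+y+\sqrt y\ge\Gamma$. ∎
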